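# POSITIVE DEFINITENESS AND THE RATE OF CONVERGENCE OF DENSE SPATIAL BIRTH-AND-DEATH PROCESSES ON A TORUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth repulsive pair potential on a fixed torus, the spectral gap of the spatial birth-and-death process with unit death rate is shown to be bounded away from zero over all activities if and only if the potential is positive definite. If all Fourier coefficients of the potential are strictly positive, the gap tends to its value for a Poisson process as the activity grows, whatever the strength of the interaction. The same holds for Ripley's process with a fixed number of points, as this number grows.

*Key words and phrases:* Geometrical convergence, high density, pairwise interaction processes, positive definite potentials, spatial birth-and-death processes, spectral gap.

## 1. Introduction

Let $S=\mathbb R^d/\mathbb Z^d$, and consider a point process on $S$ with pair potential $\varphi$ and activity $z$. There are two classical ways of simulating it (Preston (1977), Ripley (1977)). In the first, each point dies at rate one and new points are born according to the conditional intensity. In the second, the number $n$ of points is fixed and every death is followed at once by a birth. This paper determines for which smooth potentials these processes remain fast as the pattern becomes dense.

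Møller (1989), extending work of Lotwick and Silverman (1981), obtained geometrical convergence by comparison with a simple birth-and-death process. The comparison applies at every activity, but it waits for the window to become empty, so the resulting rate is exponentially small in $z$. Much better rates, uniform in the window, are known for a bounded range of activities or densities; see Bertini *et al.* (2002), Kondratiev and Lytvynov (2005), Boudou *et al.* (2006), Kuchukova *et al.* (2026) and Göbel *et al.* (2026). Kondratiev *et al.* (2013) cover all activities when $1-e^{-\varphi}$ is positive definite. For a smooth non-constant potential this condition fails once the interaction is strong (Remark (i) in Section 3).

We show that the deciding property is positive definiteness of $\varphi$ itself. For smooth $\varphi\ge0$, the rate stays bounded below as $z\to\infty$ or $n\to\infty$ when all Fourier coefficients are non-negative, and it tends to zero otherwise. When they are all positive, it tends to one, the largest possible value. The sign of the Fourier transform is also the criterion of Likos *et al.* (2001), who used mean field theory to separate potentials which remelt at high density from those which form clusters.

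Results uniform in $n$ are known for Langevin diffusions with convex mean field energies (Chewi *et al.* (2024), Wang (2024)). There the pair potential is $\varphi/n$. Here it is $\varphi$, so a single replacement changes the conditional intensity by a factor which does not tend to one.

Section 2 defines the two processes and records what counting alone gives. Section 3 contains the results, followed by their proofs.

## 2. Brief account of the two processes

Let $\varphi$ be a bounded, even, measurable function on $S$, with Fourier coefficients $\hat\varphi(k)$, $k\in\mathbb Z^d$. A configuration is identified with the measure $X=\sum_i\delta_{x_i}$. Functions of $n$-point configurations are thus symmetric functions of $x_1,\dots,x_n$. Put
$$H(X)=\sum_{i<j}\varphi(x_i-x_j),\qquad \hat X(k)=\sum_i e^{2\pi ik\cdot x_i}.$$
Let $\mu_n$ be the distribution with density $e^{-H}/Z_n$ on $S^n$, and write $E_n$ for its expectation.

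In *Ripley's process*, each point is replaced at rate one by a point drawn from its conditional distribution given the others. This process is reversible for $\mu_n$. Its Dirichlet form and spectral gap are
$$\mathscr D_n(f)=nE_n\operatorname{Var}(f\mid x_2,\dots,x_n),\qquad \gamma_n=\inf_f\frac{\mathscr D_n(f)}{\operatorname{Var}_nf},$$
the infimum being over non-constant symmetric $f\in L^2(\mu_n)$.

When the number of points varies, we assume $\varphi\ge0$. The Gibbs process with activity $z$ is $\nu_z=\sum_n\pi_n\mu_n$, where $\pi_n\propto z^nZ_n/n!$ is the distribution of the number $N$ of points. In the *spatial birth-and-death process*, points die at rate one and are born with intensity
$$r(x,X)=z\exp\Big\{-\sum_i\varphi(x-x_i)\Big\}\le z .$$
The process exists uniquely (Preston (1977)). It is reversible for $\nu_z$, because
$$E\sum_{x\in X}G(x,X-\delta_x)=E\int G(x,X)\,r(x,X)\,dx\qquad(G\ge0).\tag{2.1}$$
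Its Dirichlet form and spectral gap are
$$\mathscr E(f)=\sum_n\pi_n\mathscr E_n(f),\qquad \mathscr E_n(f)=E_n\sum_{x\in X}\{f(X)-f(X-\delta_x)\}^2,\qquad \gamma(z)=\inf_f\frac{\mathscr E(f)}{\operatorname{Var}f}.$$
Since a conditional mean minimizes the mean square error, $\mathscr D_n(f)\le\mathscr E_n(f)$.

The gap is a rate of geometrical convergence. If $Q_t$ is the distribution at time $t$, then
$$\sup_F|Q_t(F)-\nu_z(F)|\le\tfrac12\,\|dQ_0/d\nu_z\|_{L^2(\nu_z)}\,e^{-\gamma(z)t},\tag{2.2}$$
and similarly for Ripley's process.

**THEOREM 2.1.** *We have $0<\gamma_n\le1$. If $\varphi\ge0$, then $\frac12e^{-2z}\le\gamma(z)\le1$.*

**PROOF.** For $k\neq0$, the function $\hat X(k)$ has mean zero by translation invariance. Its Dirichlet form is at most $EN$. By the Riemann–Lebesgue lemma its variance tends to $EN$ as $|k|\to\infty$. This gives both upper bounds.

The density of $\mu_n$ is bounded above and below, so $\gamma_n>0$ by comparison with the inequality of Efron and Stein (1981).

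Finally, let $f$ vanish at the empty configuration, and put $a_n^2=E[f^2;N=n]$. By (2.1) and the triangle inequality,
$$\sqrt n\,a_n\le\sqrt{\pi_n\mathscr E_n(f)}+\sqrt z\,a_{n-1}.$$
Iteration and Young's convolution inequality give
$$Ef^2\le\Big(\sum_j\sqrt{z^j/j!}\Big)^2\mathscr E(f)\le2e^{2z}\mathscr E(f).\qquad\square$$

The last series is essentially the one in condition (3.6) of Møller (1989), for the simple process with birth rate $z$ and death rate $n$.

## 3. On the rate of convergence at high density

Put
$$R(X)=\int\exp\Big\{n\hat\varphi(0)-\sum_{i=1}^n\varphi(x-x_i)\Big\}dx .$$
This is the total birth rate, up to a factor depending only on $n$ and $z$. Throughout, $c$ and $C$ are positive constants depending only on $\varphi$ and $d$.

**THEOREM 3.1.** *Let $\varphi$ be an even real function on $S$.*

(a) *If $\varphi\in C^\infty(S)$ and $\hat\varphi(k)>0$ for all $k\ne0$, then $\gamma_n\to1$ as $n\to\infty$.*

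(b) *If $\varphi\in C^\infty(S)$ and $\hat\varphi(k)\ge0$ for all $k\neq0$, then $\inf_n\gamma_n>0$. Moreover, there are numbers $\eta_n\to0$ such that for all symmetric $f$,*
$$1\le E_nR\le C,\qquad\operatorname{Cov}_n(f,R)^2\le\eta_n\mathscr D_n(f).\tag{3.1}$$

(c) *If $\varphi$ is Riemann integrable and $\hat\varphi(k)<0$ for some $k\ne0$, then $\gamma_n=O(1/n)$. Moreover, there is a finite set $\mathcal K\subset\mathbb Z^d\setminus\{0\}$ such that*
$$\sum_{l\in\mathcal K}E_n|\hat X(l)|^2\ge cn^2-Cn .\tag{3.2}$$

**COROLLARY 3.1.** *Suppose in addition that $\varphi\ge0$ and $\hat\varphi(0)>0$. In the three cases of Theorem 3.1 we have, respectively,*
$$\lim_{z\to\infty}\gamma(z)=1,\qquad\inf_{z>0}\gamma(z)>0,\qquad\gamma(z)=O(1/\log z)\ \text{ as }z\to\infty .$$
*In particular, for smooth $\varphi\geq0$ the rate is bounded below over all activities if and only if $\varphi$ is positive definite.*

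**PROOF OF COROLLARY 3.1.** In case (c), averaging (3.2) over $N$ gives
$$c(EN)^2-CEN\le|\mathcal K|\,EN/\gamma(z).$$
By (2.1) and Jensen's inequality, $EN\ge ze^{-CEN}$. Thus $EN\ge c\log z$ for large $z$, and the assertion follows.

Consider cases (a) and (b). The ratios
$$t_n=\pi_{n+1}/\pi_n=ze^{-n\hat\varphi(0)}E_nR/(n+1)$$
satisfy $t_{n+j}\le Ce^{-j\hat\varphi(0)}t_n$. Let $m$ be a mode of $(\pi_n)$, so that $t_m\le1$, and $t_{m-1}\ge1$ if $m>0$. Multiplying ratios shows that
$$\pi_l\le C4^{-|l-n|}\min(\pi_n,\pi_{n+1})$$
whenever the edge $\{n,n+1\}$ lies between $m$ and $l$.

Let $Ef=0$ and $F_n=E_nf$. Write $F_l-F_m$ as a sum of increments and apply the Cauchy–Schwarz inequality with weights $2^{|l-n|}$. This yields
$$\operatorname{Var}f\le\sum_n\pi_n\operatorname{Var}_nf+C\sum_n\min(\pi_n,\pi_{n+1})(F_{n+1}-F_n)^2.\tag{3.3}$$

Under $\mu_{n+1}$, the configuration $X-\delta_{x_1}$ has density $R/E_nR$ with respect to $\mu_n$. Hence
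$$F_{n+1}-F_n=E_{n+1}\{f(X)-f(X-\delta_{x_1})\}+\operatorname{Cov}_n(f,R)/E_nR .$$
By (3.1), the square of this is at most $2\mathscr E_{n+1}(f)/(n+1)+2\eta_n\mathscr E_n(f)$. The terms of (3.3) with $n\ge n_0$ therefore contribute at most
$$\Big\{\sup_{n\ge n_0}\gamma_n^{-1}+C/n_0+C\sup_{n\ge n_0}\eta_n\Big\}\mathscr E(f).$$

The other terms contribute at most $CE[f^2;N\le n_0]$. By (2.1),
$$ze^{-Cn}E[f^2;N=n]\le2\mathscr E(f)+2(n+1)Ef^2 ,$$
so for fixed $n_0$ their contribution is $O(1/z)\{\mathscr E(f)+\operatorname{Var}f\}$. Letting $z\to\infty$ and then $n_0\to\infty$, we obtain
$$\liminf_{z\to\infty}\gamma(z)\ge\liminf_{n\to\infty}\gamma_n .$$
Theorem 2.1 completes the proof. $\square$

*Remarks.* (i) If $g=1-e^{-\varphi}$ is positive definite, then so is $\varphi=\sum_{j\ge1}g^j/j$. The converse fails for every smooth, non-constant, positive definite $\varphi$ after multiplication by a large constant $\beta$. Indeed, positive definite functions satisfy $g(0)-g(2x)\le4\{g(0)-g(x)\}$. For $g=1-e^{-\beta\varphi}$ this reads
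$$e^{\beta\{\varphi(0)-\varphi(2x)\}}-1\le4\big(e^{\beta\{\varphi(0)-\varphi(x)\}}-1\big).$$
It is false for large $\beta$ at a small $x$ with $\varphi(2x)<\varphi(x)$. The hypotheses of Theorem 3.1 are unaffected by such a multiplication.

(ii) Case (a) includes the periodized Gaussian core potential, with any strength and range. Case (c) includes the Strauss potential, a positive multiple of the indicator of a ball of radius less than $1/2$. This is because a bounded function with non-negative Fourier coefficients equals a continuous function almost everywhere.

(iii) In case (b) of the corollary, $H\ge\frac12\hat\varphi(0)N^2-\frac12\varphi(0)N$. The empty configuration then has probability at least $\exp(-C\log^2z)$ for large $z$. By (2.2), the process started there reaches any fixed accuracy in total variation in time $O(\log^2z)$.

(iv) The torus and the potential are fixed, and no uniformity in the size of the window is claimed. We do not identify the limit of the gap when some Fourier coefficients vanish and none is negative.

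(v) The proof reveals the points one at a time, as in the martingale method of Lu and Yau (1993) and the localization schemes of Chen and Eldan (2022). Each martingale increment is bounded directly by the Dirichlet form, through a dual estimate for linear statistics. Dual norms of linear functions play a related role in Klartag and Lehec (2022). The dual estimate uses the integration by parts familiar from log and Coulomb gases (Johansson (1998), Leblé and Serfaty (2018)). It is available only for typical conditionings, and Lemma 3.3 shows that slowly relaxing functions give negligible weight to the others. Lemma 3.1 uses the sine-Gordon representation (see Brydges and Martin (1999)), and Lemma 3.3 begins with an IMS localization (see Simon (1983)).

The rest of the paper proves Theorem 3.1. We begin with the easy part.

**PROOF OF THEOREM 3.1(c).** Compare $\mu_n$, in the Gibbs variational principle, with $n$ independent points of density $1+\cos(2\pi k\cdot x)$. Since relative entropy is non-negative,
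$$E_nH\le\tfrac12n^2\{\hat\varphi(0)+\hat\varphi(k)/2\}+Cn .$$
By Riemann integrability there is an even trigonometric polynomial $\varphi_1\le\varphi$ with $\hat\varphi_1(0)\ge\hat\varphi(0)+\hat\varphi(k)/4$. Then
$$H\ge\tfrac12\sum_l\hat\varphi_1(l)|\hat X(l)|^2-Cn .$$
These two inequalities give (3.2). Since $E_n\hat X(l)=0$ and $\mathscr D_n(\hat X(l))\le n$ for $l\ne0$, it follows that $\gamma_n=O(1/n)$. $\square$

From now on the hypotheses of (b) hold.*Notation.* Adding a constant to $\varphi$ changes neither $\mu_n$ nor $R$, so we take $\hat\varphi(0)=0$. Let $e_k$, $k\neq0$, be the real orthonormal Fourier basis, so that $\varphi(x-y)=\sum_k\hat\varphi(k)e_k(x)e_k(y)$. Densities are identified with measures. For finite signed measures, write $\sigma(g)=\int g\,d\sigma$ and
$$\langle\sigma,\sigma'\rangle=\sum_k\hat\varphi(k)\sigma(e_k)\sigma'(e_k),\qquad\|\sigma\|^2=\langle\sigma,\sigma\rangle .$$
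The norm of $L^2(S)$ is $\|\cdot\|_2$. We use repeatedly that $\hat\varphi$ decays faster than every power.

Conditioning leads to slightly inhomogeneous processes. Put $\alpha=1/(200d)$, and let $p$ be a probability density with
$$\sup|\log p|\le2n^{-\alpha}.\tag{3.4}$$
Define
$$v=X-np,\qquad\xi_k=\hat\varphi(k)^{1/2}v(e_k),\qquad u=\varphi*v=\sum_k\hat\varphi(k)^{1/2}\xi_ke_k,\qquad U=\|u\|_{C^1}.$$
Let $\mu_{n,p}$ have density proportional to $e^{-\|v\|^2/2}\prod_ip(x_i)$. Thus $\mu_{n,1}=\mu_n$. Given the other points, $x_1$ has density
$$q\propto p\,e^{-u^-},\qquad u^-=u-\varphi(\cdot-x_1).\tag{3.5}$$
The symbols $E$, $\operatorname{Var}$ and $\mathscr D$ now refer to $\mu_{n,p}$. All asymptotic statements are for $n\to\infty$, uniformly in $p$ and in the functions involved.

**LEMMA 3.1.** *Let $\lambda=n^{1/(4d+8)}$ and $W_\sigma=\exp\{\langle\sigma,v\rangle-\|\sigma\|^2/2\}$. Uniformly in $\sigma,g,h$ and $x$,*
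$$Eg(x_1)^2=(1+o(1))\|g\|_2^2,\qquad Ee^{-u(x)}=e^{\varphi(0)/2}+o(1),\tag{3.6}$$
*and*
$$\begin{aligned}E[W_\sigma\,g(x_1)^2]&\le C\|g\|_2^2,\\ E[W_\sigma\,v(g)^2]&\le Cn\|g\|_2^2,\\ E[W_\sigma\,v(g)^2v(h)^2]&\le Cn^2\lambda^4\|g\|_2^2\|h\|_\infty^2 .\end{aligned}\tag{3.7}$$
*In (3.7), $W_\sigma$ may be replaced by $\xi_k^2$ or by $(1+U)^2$.*

**PROOF.** Let $\psi_0$ be the smooth centred Gaussian field with covariance $\varphi$, and let $\mathbb E$ denote its expectation. Put $\psi=\psi_0-p(\psi_0)$ and $\chi=p(e^{i\psi})$. Then
$$W_\sigma e^{-\|v\|^2/2}=e^{-\|v-\sigma\|^2/2}=\mathbb E\Big[e^{-i\sigma(\psi_0)}\prod_je^{i\psi(x_j)}\Big].\tag{3.8}$$
In particular, the normalizing constant of $\mu_{n,p}$ is $\mathbb E\chi^n$. We compare it with
$$D=\mathbb E\,e^{-np(\psi^2)/2}\ge\prod_k\{1+Cn\hat\varphi(k)\}^{-1/2}\ge\exp(-n^{o(1)}).$$

Put
$$\Gamma=n(1-|\chi|)=np\big(1-\cos(\psi-\arg\chi)\big),\qquad\mathcal A=\{\|\nabla\psi\|_\infty\le\lambda,\ \Gamma\le\lambda^2\}.$$
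For $j\le4$ and $n\ge8$, both $|\chi|^{n-j}$ and $e^{-np(\psi^2)/2}$ are at most $e^{-\Gamma/2}$. The Gaussian tail bound for $\|\nabla\psi\|_\infty$ gives
$$\mathbb E[e^{-\Gamma/2};\mathcal A^c]\le Ce^{-c\lambda^2}=o(n^{-4}D).$$
The event $\mathcal A^c$ can therefore be ignored in all the estimates below.

On $\mathcal A$, let $a$ be the largest distance from $\psi-\arg\chi$ to $2\pi\mathbb Z$. This distance is at least $a/2$ on a ball of radius $a/(2\lambda)$. Hence $na^2(a/\lambda)^d\le C\lambda^2$, that is, $a\le C\lambda^{-3}$. Since $S$ is connected and $p(\psi)=\int\psi_0=0$, it follows that on $\mathcal A$,
$$\|\psi\|_\infty+\|\psi_0\|_\infty\le C\lambda^{-3},\qquad np(\psi^2)\le C\lambda^2.$$
Thus $np(|\psi|^3)\le C/\lambda$, and Taylor's formula gives
$$\chi^{n-j}=(1+o(1))e^{-np(\psi^2)/2}\qquad(j\le4).$$
In particular $\mathbb E\chi^n=(1+o(1))D$.

Integrating $g(x_1)^2\prod_je^{i\psi(x_j)}$ against $p^{\otimes n}$ gives $p(g^2e^{i\psi})\chi^{n-1}$. With (3.8), this proves the first line of (3.7). The choices $\sigma=0$ and $\sigma=-\delta_x$ give (3.6).

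For the other two lines we may assume $p(g)=p(h)=0$. With $v(g)^2$ in place of $g(x_1)^2$, the integral is
$$np(g^2e^{i\psi})\chi^{n-1}+n(n-1)p(ge^{i\psi})^2\chi^{n-2}.$$
On $\mathcal A$ we have $np(\psi^4)\le C$, so
$$|p(ge^{i\psi})|\le|p(g\psi)|+Cn^{-1/2}\|g\|_2 .$$
Let $T$ be the covariance operator of $\psi$ in $L^2(p)$. Under the law with density $e^{-np(\psi^2)/2}/D$, the covariance is $T(1+nT)^{-1}\le1/n$. Hence $p(g\psi)$ has second moment at most $p(g^2)/n$ under that law. This proves the second line.

For the third, group the terms of $v(g)^2v(h)^2$ according to which of the four indices coincide. An index occurring once contributes at most $C\sqrt n\,\lambda$ times the norm of its function. An index occurring more than once contributes at most $Cn$ times the product of the norms of its functions. Here the norms are $\|g\|_2$ and $\|h\|_\infty$. This gives the stated bound.

Finally, if $\hat\varphi(k)>0$, the choice $\sigma=\pm\hat\varphi(k)^{-1/2}e_k$ gives $W_\sigma=e^{\pm\xi_k-1/2}$. This proves the assertion for $\xi_k^2$. The assertion for $(1+U)^2$ follows from Minkowski's inequality and $U\le C\sum_k|k|\hat\varphi(k)^{1/2}|\xi_k|$. $\square$

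The next lemma is the source of the sharp constant.

**LEMMA 3.2.** *There is a constant $M\ge1$, equal to $1$ in case (a), such that for all $a\in L^2(S)$ and all symmetric $f$,*
$$\operatorname{Cov}(f,v(a))^2\le n\|a\|_2^2\,\big\{(M+o(1))\mathscr D(f)+o(1)\operatorname{Var}f\big\}.$$

**PROOF.** Assume $Ef=0$. Since $v(1)=0$, and by (3.7), we may take $a$ to be a trigonometric polynomial with mean zero.

For a smooth vector field $J$, put
$$\omega_i=\frac{\operatorname{div}J-J\cdot\nabla u}{p}(x_i),\qquad\Xi(J)=\sum_i\omega_i .$$
We have $\nabla\varphi(0)=0$ and $\int\operatorname{div}(Je^{-u^-})=0$. By (3.5), each $\omega_i$ therefore has conditional mean zero given the other points. Subtracting the corresponding conditional mean from $f$ in each term, we obtain
$$|E[f\,\Xi(J)]|\le\{nE\omega_1^2\}^{1/2}\mathscr D(f)^{1/2}.\tag{3.9}$$
Writing $X=v+np$ and integrating by parts gives
$$\Xi(J)=v(n\varphi*\operatorname{div}J)+v\Big(\frac{\operatorname{div}J-J\cdot\nabla u}{p}\Big).\tag{3.10}$$

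Now solve $b+n\varphi*b=a$, and let $J=\nabla\Delta^{-1}b$. Then
$$\|b\|_2\le\|a\|_2,\qquad\|J\|_2\le j_n\|a\|_2,\qquad j_n=\sup_{k\ne0}\frac1{2\pi|k|\{1+n\hat\varphi(k)\}} .$$
Always $j_n\le1$, and $j_n\to0$ in case (a). By (3.10),
$$v(a)=\Xi(J)+v(b-b/p)+\sum_k\hat\varphi(k)^{1/2}\xi_k\,v(g_k),\qquad g_k=J\cdot\nabla e_k/p.\tag{3.11}$$

Lemma 3.1 gives $(E\omega_1^2)^{1/2}\le(1+o(1)+Cj_n)\|a\|_2$, so (3.9) bounds the covariance of $f$ with the first term. The second term has $L^2$ norm $o(\sqrt n)\|a\|_2$, by (3.4) and (3.7). The $k$-th term of the series has $L^2$ norm at most
$$C|k|\hat\varphi(k)^{1/2}j_n\sqrt n\,\|a\|_2.\tag{3.12}$$
This is summable in $k$, and the lemma follows in case (a).

In general, dominated convergence with the bound (3.12) reduces the problem to one term of the series. Since $\lambda^2=o(\sqrt n)$, it suffices to prove, for each fixed $k$ and every $g$, that
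$$|E[f\,\hat\varphi(k)^{1/2}\xi_k\,v(g)]|\le C_k\lambda^2\|g\|_2\,\{\mathscr D(f)+Ef^2\}^{1/2}.\tag{3.13}$$

Apply (3.10) to $J_k=\nabla\Delta^{-1}e_k$. This gives
$$n\hat\varphi(k)^{1/2}\xi_k=\Xi(J_k)-v(e_k/p)+\sum_l\hat\varphi(l)^{1/2}\xi_l\,v(J_k\cdot\nabla e_l/p).$$
After multiplication by $v(g)$, the last two terms have $L^2$ norm at most $C_kn\lambda^2\|g\|_2$, by (3.7).

For the first term, let the $\omega_i$ belong to $J_k$, so that $|\omega_i|\le C_k(1+U)$. Write
$$v(g)\,\Xi(J_k)=\sum_i\{v(g)-g(x_i)\}\omega_i+\sum_ig(x_i)\omega_i .$$
The factor in braces does not depend on $x_i$. As in (3.9), the covariance of $f$ with the first sum is therefore at most $C_kn\|g\|_2\mathscr D(f)^{1/2}$ in absolute value. The second sum has $L^2$ norm at most $C_kn\|g\|_2$. Division by $n$ gives (3.13). $\square$

We next show that no slowly relaxing function lives on configurations of high energy. The small equilibrium probability of these configurations does not suffice for this.

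**LEMMA 3.3.** *If $f$ is symmetric, $Ef^2=1$ and $\mathscr D(f)\le\log n$, then*
$$E\big[f^2;\ \|v\|>n^{1/2-2\alpha}\big]=o(1).$$

**PROOF.** Put $\kappa=10\alpha=1/(20d)$, $\varepsilon=n^{-2\kappa}$ and $\Lambda=\log^2n$. Divide $S$ into cubes $B_i$ of side $\ell=1/\lceil n^{2\kappa}\rceil$, and let $N_i=X(B_i)$.

*Step 1: fixing the counts.* Let $\zeta$ be Lipschitz, supported in $[-1,1]$, with $\int\zeta^2=1$. For real vectors $y=(y_i)$, put
$$f_y=f\prod_in^{-1/4}\zeta\big((N_i-y_i)/\sqrt n\big).$$
Then $\int f_y^2\,dy=f^2$. Moving one point changes at most two counts, so it changes the product by at most $C/\sqrt n$ in $L^2(dy)$. Also $\mathscr D(f)=\frac n2E\{f(X)-f(X')\}^2$, where $X'$ results from resampling $x_1$. Hence
$$\int\mathscr D(f_y)\,dy\le2\mathscr D(f)+C .$$
The vectors $y$ with $\mathscr D(f_y)>\Lambda Ef_y^2$ thus contribute $o(1)$ to $\int Ef_y^2\,dy$.

It is therefore enough to prove the conclusion under the following assumptions: $Ef^2=1$, $\mathscr D(f)\le\Lambda$, and each $N_i$ varies by at most $2\sqrt n$ on $\{f\ne0\}$.

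Let $\bar f=E(f\mid x_2,\dots,x_n)$, and define the measures $P=f^2\mu_{n,p}$ and $\bar P=\bar f^2\mu_{n,p}$. The second has mass at most one, and under it $x_1$ still has the conditional density $q$ of (3.5). Since $E(f-\bar f)^2\le\Lambda/n$, every event $A$ satisfies
$$P(A)\le2\bar P(A)+2\Lambda/n,\qquad|P(A)-\bar P(A)|\le2\sqrt{\Lambda/n}.\tag{3.14}$$

*Step 2: a bound on the field.* Put $m=-\log p(e^{-u})$. Call a point $x_i$ *high* if $u(x_i)>m+\log n+2\varphi(0)$. Since $|u-u^-|\le\varphi(0)$, we have $q(x_1)\le p(x_1)/n$ whenever $x_1$ is high. By (3.14) and symmetry, the number $T$ of high points has $P$-mean at most $2+2\Lambda$. For large $n$, it follows that $P(T>n^{2/5})\le n^{-1/3}$.

Using $|u|\le\varphi(0)^{1/2}\|v\|$, we have
$$\|v\|^2+np(u)=\sum_iu(x_i)\le n\{m+\log n+2\varphi(0)\}+2T\varphi(0)^{1/2}\|v\| .$$
If $T\le n^{2/5}$, this gives $p(u)-m\le\log n+C$, that is, $p(e^{p(u)-u})\le Cn$. By Jensen's inequality, the negative part of $u-p(u)$ then has $p$-mean at most $C\log n$. The positive part has the same mean. Consequently
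$$\Big|\int ue_k\Big|\le C\min\{\log n,\ n\hat\varphi(k)\},$$
and $U\le n^{o(1)}$. Thus the event $G=\{U\le n^\kappa\}$ has $P(G)\ge1-n^{-1/3}$.

*Step 3: comparison of two cubes.* Define the deterministic functions
$$s=\frac{E_PN_i}{np(B_i)}\ \text{ on }B_i,\qquad s^*=\max(s,\varepsilon),\qquad\bar u=E_P(u\mid G),\qquad w=\bar u+\log s^*.$$
Note that $p(s)=1$. We claim that for all $x,y\in S$ with $s(x)\ge\varepsilon$,
$$w(x)-w(y)\le C\operatorname{dist}(x,y)^2+Cn^{-\kappa}.\tag{3.15}$$

Let $x\in B_i$, $y\in B_j$ and $G_i=G\cap\{x_1\in B_i\}$. Since $\varepsilon\ell^d\ge cn^{-1/5}$, the count $N_i$ is constant under $P$ up to a factor $1+O(n^{-3/10})$. By symmetry and (3.14),
$$\bar P(G_i)=s(x)p(B_i)\{1+O(n^{-1/4})\},\qquad\bar P(x_1\in B_j)\le s^*(y)p(B_j)\{1+O(n^{-1/4})\}.$$
For the same reasons, the law of the configuration under $\bar P(\cdot\mid G_i)$ is within $O(n^{-1/4})$ in total variation of its law under $P(\cdot\mid G)$.

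On $G_i$, formula (3.5) gives
$$\log\frac{q(B_j)}{q(B_i)}=\log\frac{p(B_j)}{p(B_i)}+u(x)-u(y)-\{\varphi(0)-\varphi(y-x)\}+O(n^{-\kappa}).$$
By Jensen's inequality,
$$\bar P(x_1\in B_j)=\int_{\{x_1\in B_i\}}\frac{q(B_j)}{q(B_i)}\,d\bar P\ \ge\ \bar P(G_i)\exp\Big\{E_{\bar P}\Big(\log\frac{q(B_j)}{q(B_i)}\,\Big|\,G_i\Big)\Big\}.$$
Replacing the conditional mean of $u$ by $\bar u$ costs $O(n^{\kappa-1/4})=O(n^{-\kappa})$. Since $\varphi(0)-\varphi(y-x)\le C\operatorname{dist}(x,y)^2$, this proves (3.15).

*Step 4: summation along segments.* The loss in (3.15) is quadratic in the distance. It can therefore be removed by taking short steps, except across the set $\mathcal H=\{s<\varepsilon\}$.

Let $L=\lceil n^{\kappa/2}\rceil$. Write $y=x+h$ with $h\in[0,1)^d$, and put
$$\Theta(x,y)=L^{-1}\#\{0<j<L:\ x+jh/L\in\mathcal H\}.$$
Then $0\le\Theta\le1$ and $\iint\Theta\le|\mathcal H|$.

If $x\notin\mathcal H$, apply (3.15) successively along the points $x+jh/L$, omitting the intermediate points which lie in $\mathcal H$. The increments $k_r$ of $j$ satisfy $\sum k_r=L$ and $\sum(k_r-1)=L\Theta$. Hence $\sum(k_r/L)^2\le1/L+\Theta$, and
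$$w(x)-w(y)\le C_1\Theta(x,y)+Cn^{-\kappa/2}\qquad(x\notin\mathcal H).\tag{3.16}$$

Because $p(s)=1$,
$$p((s-1)w)=\iint_{s(x)>s(y)}\{s(x)-s(y)\}\{w(x)-w(y)\}\,p(x)p(y)\,dx\,dy .$$
The pairs with $x\in\mathcal H$ contribute at most $C\varepsilon n^\kappa$, since $|w|\le Cn^\kappa$.

For the other pairs use (3.16) and $s(x)-s(y)\le s(x)$. Let $I=p((s-1)\log s^*)$, whose integrand is non-negative. Choose a constant $C_2>1$ such that $C_1t\le\frac12(t-1)\log t$ for $t\ge C_2$. Splitting the integral according to whether $s(x)\ge C_2$, we obtain
$$p((s-1)w)\le I/2+C|\mathcal H|+Cn^{-\kappa/2}.$$
On the other hand $I\ge c|\mathcal H|\log(1/\varepsilon)$, so the middle term is at most $I/2$ for large $n$. Therefore
$$p((s-1)\bar u)=p((s-1)w)-I\le Cn^{-\kappa/2}.$$

Finally, on $G\cap\{f\neq0\}$,
$$\|v\|^2=v(u)=np((s-1)u)+O\big(n^\kappa(n\ell+\sqrt n\,\ell^{-d})\big)=np((s-1)u)+O(n^{1-\kappa}).$$
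Hence $E_P(\|v\|^2\mid G)\le Cn^{1-5\alpha}$. Positive definiteness makes $\|v\|^2$ non-negative, so Markov's inequality completes the proof. $\square$

We now reveal points. Put $Y_j=\sum_{i\le j}\delta_{x_i}$, and define the seminorm $[\,\cdot\,]$ by
$$[\sigma]^2=\sum_k\frac{\hat\varphi(k)}{1+n\hat\varphi(k)}\,\sigma(e_k)^2 .$$
Then $[\sigma]\le\|\sigma\|$ and $\sup_x[\delta_x]\le n^{-1/2+o(1)}$. Call the index $j$ *good* if $[Y_j-jp]\le2n^{1/2-2\alpha}$, and *bad* otherwise. A prime refers to the conditional distribution of the $n'=n-j$ remaining points given $x_1,\dots,x_j$. In particular,
$$E\mathscr D'(f)=(n'/n)\mathscr D(f).\tag{3.17}$$

**LEMMA 3.4.** *Fix $0<\theta\le1/2$, and consider indices $j\le(1-\theta)n$.*

(i) *If $j$ is good, the remaining points have distribution $\mu_{n',p'}$, where $p'\propto pe^{-g}$ and $\sup|g|\le n^{-2\alpha+o(1)}$. The corresponding field $u'$ satisfies $u=u'+g$.*

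(ii) *For $f$ as in Lemma 3.3, $E[f^2;\text{ some such }j\text{ is bad}]=o(1)$.*

**PROOF.** (i) Put $\sigma=Y_j-jp$. For a square summable sequence $t$, let $g=\sum_k\hat\varphi(k)^{1/2}t_ke_k$ and
$$\Phi(t)=\tfrac12\sum_kt_k^2+n'\log p\big(e^{p(g)-g}\big)-\sigma(g).$$
This function is continuous, convex and coercive, so it has a minimizer. With $p'=pe^{-g}/p(e^{-g})$, the equation for the minimizer reads
$$g=\varphi*(Y_j+n'p'-np).$$
Put $v'=X-Y_j-n'p'$. Then $u=\varphi*v'+g$. Moreover, $\|v\|^2=\|v'\|^2+2v'(g)$ up to a term depending only on $Y_j$. This identifies the conditional distribution.

To bound $g$, put $V^2=\sum_kt_k^2+n\|g\|_2^2$ for arbitrary $t$. By the Cauchy–Schwarz inequality,
$$|\sigma(g)|\le[\sigma]V,\qquad\sup|g|\le n^{-1/2+o(1)}V .$$
When $\sup|g|\le1$, the logarithm in $\Phi$ is at least $c\|g\|_2^2$, because $\int g=0$. In that region $\Phi\ge c_\theta V^2-[\sigma]V$ for some $c_\theta>0$. For large $n$ it follows that $\Phi>0=\Phi(0)$ on the sphere $V=4n^{1/2-2\alpha}/c_\theta$. By convexity the minimizer lies inside this sphere, which gives the bound on $g$.

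(ii) Under $f^2\mu_{n,p}$, given the configuration $X$, the points are in uniformly random order. Thus $(Y_j-jX/n)/(n-j)$ is a martingale. Its increments have seminorm at most $2\sup_x[\delta_x]/(\theta n)$. By Doob's inequality, $\max_j[Y_j-jX/n]^2$ has mean at most $n^{o(1)}$. Since
$$Y_j-jp=(Y_j-jX/n)+(j/n)v,$$
the assertion follows from Lemma 3.3. $\square$

**PROOF OF THEOREM 3.1(a) AND (b).** Let $K(n)$ be the least constant such that
$$\operatorname{Var}f\le K(n)\mathscr D(f)$$
for all symmetric $f$ and all $p$ with $\sup|\log p|\le n^{-\alpha}$. As in Theorem 2.1, each $K(n)$ is finite.

Take such a $p$, and suppose $Ef=0$, $Ef^2=1$ and $\mathscr D(f)\le2$. Put $j_0=\lfloor n/2\rfloor$. Stop the martingale $E(f\mid x_1,\dots,x_j)$ at the first bad index $j\le j_0$, or at $j_0$ if there is none. Call this stopping time $\tau$.

For $j<\tau$, Lemma 3.4 with $\theta=1/2$ shows that $(n',p')$ satisfies (3.4). The next martingale increment is $a(x_{j+1})$, where $a(x)=E'(f\mid x_{j+1}=x)-E'f$. By symmetry,
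$$E'a(x_{j+1})^2=\operatorname{Cov}'(f,v'(a))/n' .$$
Lemma 3.2 and (3.6) therefore give
$$E'a(x_{j+1})^2\le\frac{(M+o(1))\mathscr D'(f)+o(1)\operatorname{Var}'f}{n'} .$$
Summing over $j<j_0$ and using (3.17), we find that the stopped martingale has variance at most $\frac12M\mathscr D(f)+o(1)$.

It remains to bound the expected conditional variance at time $\tau$. The event that a bad index has occurred contributes $o(1)$, by Lemma 3.4(ii). On its complement $\tau=j_0$, and for large $n$,
$$\sup|\log p'|\le n^{-\alpha}+n^{-2\alpha+o(1)}\le\lceil n/2\rceil^{-\alpha}.$$
By (3.17), this event contributes at most $(\lceil n/2\rceil/n)K(\lceil n/2\rceil)\mathscr D(f)$.

The restriction $\mathscr D(f)\le2$ excludes only functions with $\operatorname{Var}f\le\frac12\mathscr D(f)$. We have thus proved
$$K(n)\le\max\Big\{\frac12,\ (1+o(1))\,\frac{M+K(\lceil n/2\rceil)}2\Big\}.$$
This shows first that $K^*=\sup_nK(n)$ is finite, and then that $\limsup K(n)\le M$. Since $1/K(n)\le\gamma_n\le1$, part (a) and the first assertion of (b) follow.

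We finally prove (3.1). Take $p=1$, so that $R=\int e^{-u}$. Jensen's inequality gives $R\ge1$, and (3.7) gives $ER^2\le C$.

Let $Ef=0$ and $Ef^2=1$, so that $\mathscr D(f)\ge1/K^*$. If $\mathscr D(f)>\log n$, then $\operatorname{Cov}(f,R)^2\le C\mathscr D(f)/\log n$.

Otherwise fix $\theta$, put $\tilde R=R-e^{\varphi(0)/2}$, and condition on the first $j=\lfloor(1-\theta)n\rfloor$ points. By Lemma 3.4(ii), the event that $j$ is bad contributes $o(1)$ to $E[f\tilde R]$. If $j$ is good, Lemmas 3.4(i) and 3.1 give, for large $n$,
$$E'\tilde R=o(1),\qquad\operatorname{Var}'R\le C,\qquad\operatorname{Var}'f\le K^*\mathscr D'(f),$$
with $C$ independent of $\theta$. Hence, by (3.17),
$$|\operatorname{Cov}(f,R)|\le C\{\theta\mathscr D(f)\}^{1/2}+o(1).$$
The best constants $\eta_n$ in (3.1) therefore satisfy $\limsup\eta_n\le C\theta$. As $\theta$ is arbitrary, $\eta_n\to0$, and Theorem 3.1 is proved. $\square$
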